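# The Optimal Competitive Ratio Against Minimax Optimal Sub-UCB Bandit Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

The ADA-UCB strategy is minimax optimal, asymptotically optimal and sub-UCB for unit variance Gaussian bandits. This paper determines how much can still be gained on individual instances by symmetric strategies that meet the same criteria. For $k$ arms, a known horizon $n\ge k^4$ and gaps at most $1/2$, the largest factor by which they can beat ADA-UCB has order $\min\{\sqrt k,\log n\}$. Every strategy is beaten on some instance by a factor of order

$$\rho=\sqrt{\log n\cdot\log\big(1+k^{2/3}/\log n\big)}\,.$$

A new elimination strategy meets all three criteria and is never beaten by more than $O(\rho)$. The constants in the upper bounds depend only on the constant allowed in the criteria.

**Keywords** Stochastic bandits, instance optimality, competitive ratio, lower bounds.

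## 1. Introduction

A learner faces $k\ge2$ arms with unknown means $\mu\in\mathbb R^k$ for a known number of rounds $n$. Playing arm $j$ returns $\mu_j$ plus independent standard Gaussian noise. Write $\mu^*=\max_j\mu_j$ and $\Delta_j=\mu^*-\mu_j$, and let $T_j$ be the total number of plays of arm $j$. The regret of a strategy $\pi$ is $R^\pi(\mu)=\sum_j\Delta_j\mathbb E T_j$.

**The three criteria** Lattimore (2018) asks that a strategy be minimax optimal and sub-UCB, meaning that for a constant $B$,

$$R^\pi(\mu)\le B\sqrt{kn}\ \text{ if }\max_j\Delta_j\le1,\qquad R^\pi(\mu)\le B\sum_{j:\Delta_j>0}\Big(\Delta_j+\frac{\log n}{\Delta_j}\Big)\ \text{ for all }\mu. \tag{1}$$

The third criterion is asymptotic optimality: $R^\pi(\mu)/\log n\to\sum_{\Delta_j>0}2/\Delta_j$ for each fixed $\mu$. His Theorem 1 shows that ADA-UCB meets all three. With

$$a(x)=|\{j:\Delta_j\le x\}|\qquad\text{and}\qquad K(x)=\sum_j\min\{1,x/\Delta_j\},$$

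it also shows that, for $n\ge k$ and every $x\ge0$,

$$R^{\rm ADA}(\mu)\le C\Bigg(\frac n{a(x)}\sum_{\Delta_j\le x}\Delta_j+\sum_{\Delta_j>x}\Big(\Delta_j+\frac1{\Delta_j}\log\Big(e+\frac{n\Delta_j^2}{K(\Delta_j)}\Big)\Big)\Bigg). \tag{2}$$

His Theorem 10 is a nearly matching lower bound, but it assumes $n\Delta_j^2\ge2K(\Delta_j)\log n$ for every suboptimal arm. It therefore leaves open how far (2) can be improved when several arms are nearly optimal.

**The competitive ratio** A strategy is *symmetric* if relabelling the arms relabels the law of its history in the same way. This prevents it from favouring the optimal arm by name. ADA-UCB is symmetric when its initial order and tie-breaking are uniformly random. For given $n$ and $k$, let $\Pi_B$ be the set of symmetric strategies satisfying (1), and define

$$R^*(\mu)=\inf_{\pi\in\Pi_B}R^\pi(\mu),\qquad \operatorname{CR}(\pi)=\sup_{\mu:\ 0<\max_j\Delta_j\le1/2}\frac{R^\pi(\mu)}{R^*(\mu)}.$$

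Requiring asymptotic optimality of the competitors would change nothing, since a member of $\Pi_B$ can be used at one horizon and ADA-UCB at all others.

**Contributions** For $n\ge k^4$ and any sufficiently large constant $B$, we find up to constant factors both the competitive ratio of ADA-UCB and the smallest competitive ratio of any strategy. The latter has order $k^{1/3}$ when $k\le\log^{3/2}n$ and order $\sqrt{\log n\log k}$ when $k\ge\log^2n$. In particular, no strategy is within a constant factor of $R^*$ on all instances. The optimal ratio is attained by a strategy that meets the three criteria.

The closest lower bounds concern an unknown number of optimal arms. Zhu and Nowak (2020), de Heide et al. (2021) and Ji et al. (2026a) prove trade-offs between two values of that number, and Ji et al. (2026b) find the minimax regret when it is known. Our benchmark is defined instance by instance, and the tight bound uses many values of that number at once. Lemma 9 shows that their exploration costs add.

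**Notation** Put $L=\log n$, $\varepsilon=\sqrt{k/n}$ and $\omega=k^{2/3}/L$, so that $\rho^2=L\log(1+\omega)$. Minima and maxima are written $\wedge$ and $\vee$. Unless stated otherwise, $\lesssim$ hides a universal constant and "large" means larger than a universal constant. When $n\ge k^4$,

$$\tfrac12\log k\le\rho\le k^{1/3}\wedge L. \tag{3}$$

For the left inequality, put $t=\log k$ and note that $\rho$ increases with $L\ge4t$ and that $e^{t/16}-1\le\frac t{16}e^{t/16}\le e^{2t/3}/(4t)$.

## 2. The strategy

The strategy, called CAP, screens the arms and then eliminates them in phases, with a cap on the number of survivors. It uses two large universal constants $\kappa$ and $n_1$. If $n<k^4\vee n_1$, it simply runs ADA-UCB. Each stage uses fresh samples, all orders and ties are resolved uniformly at random, and play stops after $n$ rounds.

**Screening** Let $n_0=\lceil L^2\rceil$, $f=\log(2knn_0)$, $w(s)=\sqrt{2f/s}$ and $w_0=w(n_0)$. An arm with $s$ samples and empirical mean $\hat\mu_{j,s}$ has index $\hat\mu_{j,s}+w(s)$. It is *complete* when $s=n_0$.

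Play each arm once, and then repeatedly play the incomplete arm with the largest index. Stop when all arms are complete, or when the empirical mean of some complete arm exceeds the index of every incomplete arm by more than $2w_0$. Let $S_0$ be the set of complete arms.

**Phases** Phase $p\ge0$ has a scale $z_p=2^{-p}$, an integer capacity $c_p$ and an active set $S_p$ of size $m_p\le c_p$. Put

$$u_p=nz_p^2,\qquad N_p=\big\lceil\kappa z_p^{-2}\log(ec_p/m_p)\big\rceil.$$

1. Run ADA-UCB on $S_p$ with horizon $m_pN_p$, and let $\theta_p$ be its average reward.
2. Play each arm of $S_p$ another $N_p$ times. An arm *passes* if the average of these rewards is at least $\theta_p-3z_p$. Let $S_p'$ be the set of passing arms, or $S_p$ if none passes.
3. Let $S_{p+1}$ be a uniformly random subset of $S'_p$ of size $|S_p'|\wedge c_{p+1}$.

CAP uses the capacities

$$c_p=\big\lceil (u_p/\rho)\vee(u_p^2/k)\big\rceil .$$

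Let $P$ be the first index with $u_P\le\rho$. Then $c_P=1$ by (3). After phases $0,\dots,P-1$, CAP plays the one remaining arm until the end.

**Relation to other algorithms** Elimination with a confidence level that depends on the scale is due to Auer and Ortner (2010). Testing against a separately estimated level, in place of the largest empirical mean, follows Karnin et al. (2013). Geometrically shrinking sets of arms appear in Hadiji (2019) and Zhu and Nowak (2020). Here a single capacity sequence controls both the confidence level and the subsampling.

**Regret bound**

**Theorem 1** *There are universal constants $B_0\ge1$ and $c>0$ such that* CAP *is symmetric, is asymptotically optimal and satisfies (1) with $B=B_0$. For each $B\ge B_0$ there is a constant $C_B$ such that, for all $k\ge2$ and $n\ge k^4$:*

*(a)* $\operatorname{CR}(\text{CAP})\le C_B\,\rho$.

*(b) Every strategy $\pi$, symmetric or not, has* $\operatorname{CR}(\pi)\ge c\rho$.

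*(c)* $c(\sqrt k\wedge L)\le\operatorname{CR}(\text{ADA-UCB})\le C_B(\sqrt k\wedge L)$.

**Remark 2** The proof of (c) uses only the bound (2). A strategy with a ratio of smaller order must therefore give up that bound on some instances.

**Intuition for the bound** Suppose that $m$ arms are nearly optimal and the others are far worse. Then (1) tolerates an undetected arm that is better by $\sqrt{m\Lambda/n}$, where $\Lambda=L\wedge(k/m)$. A competitor tuned to the instance can thus stop exploring after about $n/\Lambda$ rounds.

A strategy with ratio $r$ can afford $rn/\Lambda$ rounds of exploration. For each $s$, it must spend about $n/r$ rounds checking whether one arm in $s$ is better by $\sqrt{rs/n}$. These costs add over the geometrically spaced values of $s$ between $\Lambda/r$ and $m$. This gives $r^2\gtrsim\Lambda\log(mr/\Lambda)$, and optimising $m$ leads to $\rho$. The term $u_p/\rho$ in the capacity allots about $n/\rho$ rounds to each check.

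## 3. Asymptotic analysis

In this section and the next, $n\ge k^4\vee n_1$. We may assume that $f\le2L$ and $\varepsilon\le L^{-1/2}\le w_0<1/24$. Let $\mathcal E$ be the event that the samples reserved for screening satisfy $|\hat\mu_{j,s}-\mu_j|\le w(s)$ for all $j$ and $s\le n_0$. A union bound gives $\mathbb P(\mathcal E^c)\le1/n$, so $\mathcal E^c$ contributes at most $\max_j\Delta_j$ to the regret.

**Lemma 3** *On $\mathcal E$, screening plays arm $j$ at most $n_0\wedge(1+50f/\Delta_j^2)$ times, and*

$$\{j:\Delta_j\le w_0\}\subseteq S_0\subseteq\{j:\Delta_j\le6w_0\}.$$

**Proof** An arm left incomplete has index, and hence mean, below $\mu^*-w_0$. This gives the first inclusion.

Suppose arm $j$ is played when it has $s\ge1$ samples. If some optimal arm is incomplete, the index of $j$ is at least $\mu^*$. Otherwise it is at least $\mu^*-3w_0$, because screening has not stopped. In either case $\Delta_j\le2w(s)+3w_0\le5w(s)$. This bounds $s$, and taking $s=n_0-1$ gives the second inclusion. ∎

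Now fix $\mu$ and let $n\to\infty$. Then $w_0\to0$, so on $\mathcal E$ there is eventually no regret after screening. Fix $0<\delta<\Delta_j/2$ and suppose $3w_0\le\delta$. On $\mathcal E$, playing arm $j$ with $s\ge2f/(\Delta_j-2\delta)^2$ samples requires $\hat\mu_{j,s}\ge\mu_j+\delta$. Hence

$$\mathbb E[T_j1_{\mathcal E}]\le1+\frac{2f}{(\Delta_j-2\delta)^2}+\frac2{\delta^2}.$$

Since $f/L\to1$, this and the lower bound of Lai and Robbins (1985) prove asymptotic optimality.

## 4. Finite-time analysis

We first allow any positive integer capacities with $c_{p+1}\le c_p\le16c_{p+1}$. Phases $0,\dots,P-1$ start from a fixed set $S_0$ of at most $c_0$ arms, which contains every optimal arm and has gaps at most one. We ignore the truncation at round $n$, which can only increase the regret. Define

$$D_p=\min_{j\in S_p}\Delta_j,\qquad W_p=\sum_{j\in S_p}(\Delta_j-D_p),\qquad \bar c_p=c_p\wedge m_0,$$

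$$\lambda_p=z_p^{-2}\bar c_p\log(ec_p/\bar c_p),\qquad Z_p=z_p^{-2}\,\mathbb E[W_p\log(ec_p/m_p)].$$

Phase $p$ lasts $O(\lambda_p)$ rounds, and $\lambda_p\le c_p/z_p^2$. By (2) with $x=1$, its conditional expected regret relative to the best arm of $S_p$ is $O(N_pW_p)$. Since $D_p$ is non-decreasing, the regret of all phases is at most a constant times

$$\mathbb E[D_P]\sum_{p<P}\lambda_p+\sum_{p<P}Z_p. \tag{4}$$

**A single phase** Condition on the past and drop the index $p$, writing $S^+$ and $c^+$ for $S_{p+1}$ and $c_{p+1}$. Call $j\in S$ *far* if $\Delta_j\ge D+6z$. Fix $y\in[D,D+z]$ and put $G=\{j\in S:\Delta_j\le y\}$. Let $g$, $g'$ and $g^+$ be the numbers of arms of $G$ in $S$, $S'$ and $S^+$. Finally, let $h_j\ge0$ be a non-decreasing function of $\Delta_j$, and let $\bar h(U)$ be its average over a set $U$.

**Lemma 4** *If $\kappa$ is large enough, then:*

*(i) $\mathbb E\bar h(S^+)\le\bar h(S)$.*

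*(ii) If $j$ is far, then $\mathbb P(j\in S^+)\le2^{-7}$.*

*(iii) If $j\in S\setminus G$, then $\mathbb E\frac{1\{j\in S^+\}}{g^++1}\le\frac1{g+1}$. If $j$ is far, the bound improves to $\frac1{8(g+1)}$.*

*(iv) $\mathbb E[1\{g^+=0\}\bar h(S^+)]\le\frac{17}{c(g+1)}\sum_{j\in S\setminus G}h_j$.*

**Proof** Write $\theta=\mu^*-D-Q+\xi$, where $Q\ge0$ is the average gap relative to the best arm of $S$ in step 1 and $\xi\sim\mathcal N(0,1/(mN))$. The minimax bound for ADA-UCB gives $\mathbb EQ\le C/\sqrt N$. Let $\zeta_j$ be the average noise of arm $j$ in step 2, and put $\eta=(m/(ec))^{\kappa/2}\ge e^{-Nz^2/2}$.

An arm of $G$ fails only if $\xi>z$ or $\zeta_j<-z$. So the event $F$ that at least half of $G$ fails satisfies

$$\mathbb P(F)\le\eta^m+2^g\eta^{g/2}\le\frac{2m}{c}\big(2e^{-\kappa/4}\big)^g\le\frac{2^{-8}m}{c(g+1)^2}. \tag{5}$$

A far arm passes only if $Q+\zeta_j-\xi\ge3z$, which has probability at most $C/\sqrt\kappa+2\eta\le2^{-8}$. If no arm passes, then $F$ occurs. This proves (ii).

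Given $\theta$, arms pass independently, with probabilities that increase with their means. For $U\subseteq S$ and $j\in U$ define

$$q_j=\mathbb E\big[1\{j\in S'\}/|S'\cap U|\ \big|\ \theta\big],$$

with $0/0=0$. These numbers sum to at most one. Also $q_i\ge q_j$ when $\mu_i\ge\mu_j$, because replacing $j$ by $i$ in a passing set that omits $i$ does not reduce its probability.

Taking $U=S$, Chebyshev's sum inequality gives $\mathbb E\bar h(S')\le\bar h(S)$. Step 3 preserves averages in expectation, which proves (i).

Taking $U=G\cup\{j\}$ gives $q_j\le1/(g+1)$. Step 3 is symmetric in the arms of $S'\cap U$, so

$$\mathbb E\Big[\frac{1\{j\in S^+\}}{g^++1}\ \Big|\ S'\Big]\le\frac{1\{j\in S'\}}{g'+1}.$$

This proves the first part of (iii). For far $j$, the right-hand side has expectation at most $2^{-8}\cdot2/(g+1)+\mathbb P(F)$, which proves the second.

For (iv), assume $G\ne S$. If $g'>0=g^+$, then $|S^+|=c^+\ge c/16$. By (iii), this case contributes at most

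$$\frac1{c^+}\sum_{j\in S\setminus G}h_j\,\mathbb P(j\in S^+,\,g^+=0)\le\frac{16}{c(g+1)}\sum_{j\in S\setminus G}h_j.$$

If $g'=0$, then no arm of $G$ passes and some other arm does. Given $\theta$ and the failure of all of $G$, the other arms still pass independently. The argument for (i) therefore bounds this contribution by $\mathbb P(F)\bar h(S\setminus G)$. Now use (5) and $m/(m-g)\le g+1$. ∎

**Many phases** For $y\ge0$ define

$$V_p(y)=\sum_{\Delta_j>y}\Delta_j\big(1\wedge z_p^3/\Delta_j^3\big),\qquad\Phi(y)=\frac1{a(y)}\sum_{p\le P}\frac{V_p(y)}{c_p}.$$

Both are non-increasing in $y$. Summing geometric series gives

$$\sum_{p:z_p\ge x}\frac{V_p(y)}{z_p^2}\lesssim\sum_{\Delta_j>y}\frac{\Delta_j}{\Delta_j^2+x^2}. \tag{6}$$

**Lemma 5** *Suppose $0\le y\le1$ and $S_0$ contains every arm with gap at most $y$. Then:*

*(i) $\mathbb EW_p\lesssim z_p\bar c_p$, $\ Z_p\lesssim z_p^{-1}\bar c_p^{\,7/8}c_p^{1/8}$, and $\mathbb E[D_{p+1}-D_p]\lesssim z_p\bar c_p/c_p$.*

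*(ii) $\mathbb ED_P\lesssim y+\Phi(y)$.*

*(iii) If $z_p\ge y$, then $Z_p\lesssim\lambda_p(y+\Phi(y))+z_p^{-2}V_p(y)\log(1+c_p/a(y))$.*

*(iv) $\mathbb E\sum_{j\in S_P}\Delta_j\lesssim V_P(0)+m_0\Phi(0)$.*

**Proof** Let $Y_p=\sum_{j\in S_p}(\Delta_j-D_p)^2$. Lemma 4(ii) gives

$$\mathbb EY_{p+1}\le36z_p^2\bar c_p+2^{-7}\mathbb EY_p.$$

We have $Y_0\le m_0$, and $z_p^2\bar c_p$ falls by a factor of at most 64 per phase. Hence $\mathbb EY_p\lesssim z_p^2\bar c_p$. The first two claims of (i) follow from $W_p\le\sqrt{m_pY_p}$ and $\log(ec_p/m_p)\lesssim(c_p/m_p)^{1/8}$. The third follows from Lemma 4(iv) with threshold $D_p$ and $h_j=\Delta_j-D_p$.

Next let $h_j=\Delta_j1\{\Delta_j>y\}$ and $H_p=\sum_{j\in S_p}h_j$. Let $g_p$ count the arms of $S_p$ with gap at most $y$, and put $I_p=1\{g_p\ge1\}$.

Suppose $z_p\ge y/2$. Every phase $q<p$ then has $z_q\ge y$. On $\{I_q=1\}$, Lemma 4 applies with threshold $y$, and every arm with $\Delta_j\ge7z_q$ is far. For $j\in S_0$, at least $\log_2(\Delta_j/(14z_p))$ phases $q<p$ satisfy $\Delta_j\ge 7z_q$. Iterating Lemma 4(ii) and (iii) therefore gives

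$$\mathbb E[I_pH_p]\lesssim V_p(y),\qquad\mathbb E\Big[\frac{I_pH_p}{g_p+1}\Big]\lesssim\frac{V_p(y)}{a(y)}. \tag{7}$$

Applying Lemma 4(i) on $\{I_q=0\}$ and Lemma 4(iv) on $\{I_q=1\}$ gives

$$\mathbb E\Big[\frac{(1-I_p)H_p}{m_p}\Big]\le\sum_{q<p}\frac{17}{c_q}\mathbb E\Big[\frac{I_qH_q}{g_q+1}\Big]\lesssim\Phi(y). \tag{8}$$

For (ii), take the last $p\le P$ with $z_p\ge y/2$. Then $D_p\le y+(1-I_p)H_p/m_p$. By (i), any later increments of $D$ have total expectation $O(y)$.

For (iii), use $W_p\le m_py+(1-I_p)H_p+I_pH_p$. By (8), the first two terms contribute $O(\lambda_p(y+\Phi(y)))$ to $Z_p$. For the third, put $t=1\vee(c_p/a(y))$. When $H_p>0$ we have $m_p\ge g_p+1$, and so

$$\log(ec_p/m_p)\le\log t+\frac{c_p}{t(g_p+1)}.$$

Now apply (7). Part (iv) follows from (7) and (8) with $y=0$. ∎

**CAP is minimax optimal and sub-UCB** By Lemma 3, screening and the event $\mathcal E^c$ satisfy both bounds in (1) with a universal constant, since $kn_0\lesssim\sqrt{kn}$. Condition on a screening outcome in $\mathcal E$.

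For $u_p\ge k$ we have $\lambda_p\lesssim n(k/u_p)\log(eu_p/k)$. The other phases number $O(\log k)$ and have $\lambda_p\le2n(1/\rho+u_p/k)$. Thus $\sum_{p<P}\lambda_p\lesssim n$ by (3). By (4), the regret after screening, including that of the final arm, is at most a constant times

$$n\mathbb ED_P+\sum_{p<P}Z_p. \tag{9}$$

Lemma 5(i) gives $\mathbb ED_P\lesssim\sum_pz_p(1\wedge\varepsilon^4/z_p^4)\lesssim\varepsilon$, as well as

$$Z_p\lesssim c_p/z_p\lesssim nz_p\quad\text{if }z_p\le\varepsilon,\qquad Z_p\lesssim k/\sqrt{z_p\varepsilon}\quad\text{if }z_p>\varepsilon. \tag{10}$$

So (9) is $O(\sqrt{kn})$.

Since $c_p\ge u_p/\rho$ and $u_P>\rho/4$, Eq. (6) gives

$$n\Phi(y)\lesssim\frac\rho{a(y)}\sum_{\Delta_j>y}\frac{\Delta_j}{\Delta_j^2+1/n}. \tag{11}$$

Apply Lemma 5(ii) and (iii) with $y=0$, and use (6), (11) and $\log(1+c_p)\lesssim L$. This bounds (9) by $O(L\sum_{\Delta_j>0}1/\Delta_j)$ and proves the first sentence of Theorem 1.

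**What every competitor pays** We start with a standard two-point bound.

**Lemma 6** *Let $x\ge\Delta_j>0$, and obtain $\mu'$ from $\mu$ by raising $\mu_j$ to $\mu^*+x$. If $R^\pi(\mu')\le M$ and $M\ge\sqrt n/4$, then under $\mu$,*

$$\mathbb ET_j\ge\frac1{2x^2}\log\frac{nx}{8M}.$$

**Proof** Put $t=\mathbb ET_j$. The relative entropy between the two laws of the history is at most $2x^2t$. The Bretagnolle–Huber inequality and Markov's inequality give

$$\tfrac12e^{-2x^2t}\le\mathbb P(T_j>n/2)+\mathbb P'(T_j\le n/2)\le\frac{2t}n+\frac{2M}{nx}.$$

This proves the claim if $t\le M/x$. Otherwise $t>n/(16Mx)$, which exceeds the claimed bound. ∎

For the rest of this section, constants may depend on $B$. The first action of a symmetric strategy is uniform, so every strategy has $\operatorname{CR}\le nk$. We may therefore assume that $n$ is large in terms of $B$.

Fix $\mu$ with $0<\max_j\Delta_j\le1/2$ and a competitor in $\Pi_B$ whose regret on $\mu$ is $R$. Put $y=2R/n$ and $a=a(y)$. Let $x_*>0$ solve

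$$nx_*^2=48BL\,K(x_*).$$

The solution is unique because $K(x)/x^2$ decreases from infinity to zero. For large $n$, both $x_*$ and $24B\varepsilon$ are at most $1/2$.

**Lemma 7** *The following hold:*

$$\text{(i) }\sum_j\frac{\Delta_j\log(e+\Delta_j/\varepsilon)}{\Delta_j^2+\varepsilon^2}\lesssim R,\qquad\text{(ii) }\sum_j\frac{\Delta_j}{(\Delta_j\vee x_*)^2}\le2R,\qquad\text{(iii) }\sum_{\Delta_j>y}\frac{\Delta_j}{\Delta_j^2+1/n}\le64aR.$$

These are the costs of minimax optimality, of being sub-UCB and of symmetry. Swapping arguments like the one used for (iii) appear in Simchowitz et al. (2017), Garivier et al. (2019) and Katz-Samuels and Jamieson (2020).

**Proof** For (i), apply Lemma 6 with $x=\Delta_j\vee24B\varepsilon$ and $M=B\sqrt{kn}$.

For (ii), take $x=\Delta_j\vee x_*$. The sub-UCB bound at $\mu'$ is at most $M=2BLK(x_*)/x_*=nx_*/24$, and $M^2\ge n/12$. Lemma 6 gives $\mathbb ET_j\ge1/(2x^2)$.

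For (iii), fix arms with $\Delta_i\le y<\Delta_j$ and put $\tau=n\wedge\lfloor1/(4\Delta_j^2)\rfloor$. Stop the game when these arms have been played $\tau$ times in total, or at round $n$. Let $U_i$ and $U_j$ be their counts at that time, and put $s=\mathbb E[U_i+U_j]$.

Let $\phi$ and $\phi'$ be the densities of the stopped history under $\mu$ and under $\mu$ with the two means swapped. The squared Hellinger distance is at most the relative entropy, so $\int(\sqrt\phi-\sqrt{\phi'})^2\le s\Delta_j^2/2$. By symmetry, $U_i$ has the same law under $\phi'$ as $U_j$ has under $\phi$. Cauchy–Schwarz gives

$$|\mathbb EU_i-\mathbb EU_j|\le\Big(\int U_i^2\big(\sqrt\phi+\sqrt{\phi'}\big)^2\Big)^{1/2}\Big(\frac{s\Delta_j^2}2\Big)^{1/2}\le s\Delta_j\sqrt\tau\le\frac s2.$$

Hence $\mathbb ET_j\ge s/4\ge\mathbb E[T_i\wedge\tau]/4\ge\tau\,\mathbb ET_i/(4n)$. By the choice of $y$, we have $\sum_{\Delta_i\le y}\mathbb ET_i\ge n/2$. Summing over $i$ gives $a\,\mathbb ET_j\ge\tau/8\ge(n\wedge\Delta_j^{-2})/64$. ∎

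**Proof [of Theorem 1(a)]** We show that CAP has regret $O(\rho R)$. If $y\ge\varepsilon$, its minimax bound suffices, so assume $y<\varepsilon$.

Screening and $\mathcal E^c$ cost $O(R)$. This follows from Lemmas 3 and 7(i), because $\varepsilon\le n^{-3/8}$. Indeed, the coefficient of $\Delta_j$ in Lemma 7(i) is of order at least $L/\Delta_j^2$ when $\Delta_j\ge n^{-1/4}$, and is at least $\sqrt n/2\gtrsim n_0$ otherwise.

It remains to bound (9). On $\mathcal E$, Lemma 5 applies with any threshold up to $\varepsilon$. By (11) and Lemma 7(iii),

$$n(y+\Phi(y))\lesssim\rho R.$$

This controls $n\mathbb ED_P$ and the sum over $p$ of the first term in Lemma 5(iii). By (10), the phases with $z_p<y$ have $\sum Z_p\lesssim R$. For the other phases it suffices to bound either $Z_p$ or

$$X_p=z_p^{-2}V_p(y)\log(1+c_p/a).$$

*Case 1 ($z_p\ge\varepsilon\wedge x_*$).* We have $\log(1+c_p)\lesssim\log(2k)\log(e+z_p/\varepsilon)$, and

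$$\sum_{p:z_p\ge\varepsilon}\frac{1\wedge z_p^3/\Delta^3}{z_p^2}\log(e+z_p/\varepsilon)\lesssim\frac{\log(e+\Delta/\varepsilon)}{\Delta^2+\varepsilon^2}.$$

Use this and Lemma 7(i) for $z_p\ge\varepsilon$. Use (6) and Lemma 7(ii) for $x_*\le z_p<\varepsilon$. Together they give $\sum X_p\lesssim R\log(2k)\lesssim\rho R$.

In the remaining cases $y\le z_p<\varepsilon\wedge x_*$. For any $x\ge z_p$ we have $V_p(y)\le x^2\sum_{\Delta_j>y}\Delta_j/(\Delta_j\vee x)^2$. Taking $x=z_p$, $\varepsilon$ and $x_*$ and using Lemma 7 gives

$$z_p^{-2}V_p(y)\lesssim\big(a\wedge(k/u_p)\big)R,\qquad V_p(y)\le2x_*^2R. \tag{12}$$

Put $\beta=k/\rho^3=(\omega/\log(1+\omega))^{3/2}\ge1$ and $\bar u=(k/\rho)\log(e\beta)$.

*Case 2 ($u_p\le\rho^2$).* Here $c_p\le2u_p/\rho$, and (12) gives $X_p\lesssim c_pR$. The sum is $O(\rho R)$.

*Case 3 ($u_p>\bar u$).* Here $c_p\le2u_p^2/k$. Since $t\log(1+c_p/t)$ increases with $t$, Eq. (12) gives $X_p\lesssim R(k/u_p)\log(1+2u_p^3/k^2)$. The sum is at most a constant times

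$$R\,\frac k{\bar u}\log\Big(e+\frac{2\bar u^3}{k^2}\Big)=\rho R\,\frac{\log(e+2\beta\log^3(e\beta))}{\log(e\beta)}\lesssim\rho R.$$

*Case 4 ($\rho^2<u_p\le\bar u$).* If $\omega\le1$, then $\beta<2$ and $\bar u<4\rho^2$. There is then at most one such phase, and it has $X_p\lesssim c_pR\lesssim\rho R$.

If $\omega>1$, then $L\log(e\beta)\lesssim\rho^2$. There are $O(\log(e\beta))$ such phases, and they satisfy

$$\sum_p\frac{c_p}{z_p^2}\lesssim n\sum_p\Big(\frac1\rho+\frac{u_p}k\Big)\lesssim\frac{n\log(e\beta)}\rho\lesssim\frac{n\rho}L.$$

With $y'=192BLR/n$, it therefore suffices to prove

$$Z_p\lesssim c_py'/z_p^2+\lambda_p\Phi(y). \tag{13}$$

If $z_p\le y'$, this follows from (10). Otherwise $y\le y'<z_p<x_*$, and Lemma 7(ii) gives

$$K(x_*)-a(y')=\sum_{\Delta_j>y'}\Big(1\wedge\frac{x_*}{\Delta_j}\Big)\le\frac{x_*^2}{y'}\sum_j\frac{\Delta_j}{(\Delta_j\vee x_*)^2}\le\frac{K(x_*)}2.$$

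By (12), $V_p(y')/a(y')\le4x_*^2R/K(x_*)=y'$. Lemma 5(iii) with threshold $y'$ now gives (13). ∎

**Proof [of the upper bound in Theorem 1(c)]** First take $x=x_*$ in (2). The second sum is $O(LR)$ by Lemma 7(ii). If $a(x_*)\ge K(x_*)/2$, the same lemma bounds the first term by $4nx_*^2R/K(x_*)\lesssim LR$. Otherwise $K(x_*)/(2x_*)\le\sum_{\Delta_j>x_*}1/\Delta_j\le2R$, and the first term is at most $nx_*\lesssim LR$.

Next take $x=y\vee(k^{1/4}/\sqrt n)$. By Lemma 7(iii), the first term of (2) is at most

$$ny+\frac1a\sum_{y<\Delta_j\le x}n\Delta_j\lesssim\sqrt kR.$$

For $\Delta_j>x$, put $t_j=\Delta_j^2/\varepsilon^2\ge k^{-1/2}$. Since $K(\Delta_j)\ge a$,

$$\log\Big(e+\frac{n\Delta_j^2}{K(\Delta_j)}\Big)\le\frac{\sqrt k}a+\log(e+\sqrt k\,t_j)\lesssim\sqrt k\Big(\frac1a+\frac{t_j\log(e+t_j)}{1+t_j}\Big).$$

Parts (iii) and (i) of Lemma 7 now bound the second sum by $O(\sqrt kR)$. ∎

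## 5. Lower bounds

Constants are again universal. Two lemmas are needed, and both are proved in the appendices. The first supplies competitors tuned to particular instances.

**Lemma 8** *Let $n\ge k^4$ be large, $B\ge B_0$, $1\le\Lambda\le L$, $2\le m\le k\wedge(2^{14}k/\Lambda)$ and $0<d\le\sqrt{m\Lambda/n}$. Suppose $\mu$ has $a$ optimal arms, $m-a$ arms with gaps in $[d/2,d]$ and $k-m$ arms with gaps in $[1/4,1/2]$. Then*

$$R^*(\mu)\lesssim\frac m{ad}+\frac{nd}\Lambda\log\Big(e+\frac\Lambda{a^2}\Big).$$

The second says that one sampling budget must be shared between alternatives of different sparsity. Sparse Gaussian mixtures are a classical tool in testing (Ingster, 1997). Here the sampling is adaptive, and the bound does not grow with the number of mixtures.

**Lemma 9** *Fix a strategy, an instance $\mu$ whose history has law $\mathbb P$, a set of arms $J$ and $\gamma>0$. Let $\mathcal S\subset\{4,16,64,\dots\}$ be such that $d_s=\sqrt{\gamma s}\le1$ for all $s\in\mathcal S$. Let $\mathbb Q_s$ be the law of the history when, before play begins, each mean in $J$ is independently raised by $d_s$ with probability $1/s$. Then*

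$$\sum_{s\in\mathcal S}\operatorname{KL}(\mathbb P,\mathbb Q_s)\lesssim\gamma\sum_{j\in J}\mathbb ET_j.$$

Every strategy has regret $\Omega(\sqrt{kn})$ on some instance with gaps at most $\varepsilon$ (Lattimore and Szepesvári, 2020, Theorem 15.2 and its proof). Since $R^*\le B_0\sqrt{kn}$, every strategy has $\operatorname{CR}\gtrsim1$. We may therefore assume that $k$, and hence $n$, is large.

Both lower bounds use a base instance $\mu$ with parameters $\Lambda$ and even $m\ge2\sqrt\Lambda$. It has $m/2$ arms with mean $0$, a set $J$ of $m/2$ arms with mean $-\Delta$, where $\Delta=\sqrt{\Lambda/n}$, and $k-m$ arms with mean $-1/4$. Lemma 8 with $d=\Delta$ gives

$$R^*(\mu)\lesssim n\Delta/\Lambda=\sqrt{n/\Lambda}. \tag{14}$$

**Proof [of the lower bound in Theorem 1(c)]** Take $\Lambda=m=2\lfloor(\sqrt k\wedge L)/2\rfloor$. Raise one arm $j\in J$ to mean $x=t\Delta\le1/2$, where $t\ge1$. The other $m-1$ nearly optimal arms now have gaps in $[x,2x]$, at which $K\ge m/2$. By (2) with cut-off zero, the regret of ADA-UCB on the new instance is at most a constant times

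$$\frac mx\log(e+8t^2)+kL.$$

It is therefore at most $C\sqrt{mn}$, with $C\ge1$ independent of $t$. Lemma 6 with $t=24C$ gives $\mathbb ET_j\gtrsim n/m$ under $\mu$. Hence $R^{\rm ADA}(\mu)\gtrsim\sqrt{mn}$, and (14) shows that the ratio is of order at least $m$. ∎

**Proof [of Theorem 1(b)]** Put $v=1\vee\omega$, $\Lambda=L\wedge k^{2/3}$ and $m=2\lfloor2^{13}k/\Lambda\rfloor$. For large $k$ we have $2\sqrt\Lambda\le2^{13}k/\Lambda\le m\le k$. The definitions also give

$$k=(\Lambda v)^{3/2},\qquad\rho\le\Lambda,\qquad\Lambda/2\le\rho^2\le\Lambda\log(ev)\le\Lambda v.$$

Let $r=\operatorname{CR}(\pi)$ and $T_J=\sum_{j\in J}T_j$. By (14),

$$\mathbb ET_J\lesssim rn/\Lambda. \tag{15}$$

Take $\gamma=\rho/n$, and let $\mathcal S$ consist of the powers of four with

$$4\Lambda/\rho\le s\le m/(64\sqrt v).$$

The ratio of the endpoints is at least $16v$, so

$$|\mathcal S|\ge1+\log_4v\ge\rho^2/(2\Lambda).$$

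Fix $s\in\mathcal S$. Then $2\Delta\le d_s\le\sqrt{m\Lambda/n}\le1/4$. The number $a$ of raised arms is binomial with mean $m/(2s)\ge32\sqrt v$. By Chebyshev's inequality, $a\ge m/(4s)$ with probability at least $7/8$.

On that event the raised arms are exactly the optimal ones, the instance $\mu'$ has the form required by Lemma 8, and $a^2\ge v\ge\rho^2/\Lambda$. Therefore

$$R^*(\mu')\lesssim\frac s{d_s}+\frac{nd_s}\Lambda\log\Big(e+\frac{\Lambda^2}{\rho^2}\Big)\lesssim\frac{nd_s}\rho.$$

Under $\mu'$, each play outside $J$ costs at least $d_s/2$. Markov's inequality and (15) give, for a universal $C$,

$$\mathbb Q_s(T_J\le n/2)\le\frac18+\frac{Cr}\rho,\qquad\mathbb P(T_J>n/2)\le\frac{Cr}\rho.$$

If $r\ge\rho/(8C)$, we are done. Otherwise the two laws have total variation distance at least $5/8$, so Pinsker's inequality gives $\operatorname{KL}(\mathbb P,\mathbb Q_s)\ge1/2$ for every $s\in\mathcal S$. By Lemma 9 and (15),

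$$\frac{\rho^2}{4\Lambda}\le\sum_{s\in\mathcal S}\operatorname{KL}(\mathbb P,\mathbb Q_s)\lesssim\frac\rho n\cdot\frac{rn}\Lambda.$$

Thus $r\gtrsim\rho$. ∎

## 6. Discussion

**When ADA-UCB can be improved** In the range $n\ge k^4$, the ratio of ADA-UCB has optimal order when $k$ is bounded or $\log k$ is comparable to $\log n$. Between these regimes it does not. At $k\approx\log^2n$, for example, its ratio has order $\log n$, while the optimum has order $\sqrt{\log n\log\log n}$.

**Limitations** The constants are large and have not been optimised, so no claim is made about the practical performance of CAP. The competitors in Lemma 8 satisfy (1) on all instances, but are tuned using the optimal mean of their target instance. We have not determined the ratio against translation-invariant competitors, for unknown horizons, or for $n<k^4$.

## Appendix A. Proof of Lemma 8

**Construction** Let $\theta^*$ be the optimal mean of the target instance $\mu$, and put $b=\lceil\Lambda/a^2\rceil$. Let $P$ be the last index with $u_P\ge m\Lambda$, so that $u_P<4m\Lambda$. Use the capacities $c_p=bm4^{P-p}$.

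The strategy first screens. If $|S_0|=m$, it runs phases $0,\dots,P-1$. If then $|S_P|\ge m/2$, it *searches* $S_P$. If either check fails, it runs ADA-UCB with horizon $n$ on $S_0$.

The search is a sequence of visits. Each visit draws an arm uniformly from $S_P$ and plays it until, after some number $t$ of plays, the total reward of the visit is below $t(\theta^*-d/4)-1/d$. Moving on from arms that fall short of a known level is familiar from Berry et al. (1997), and Bubeck et al. (2013) also exploit a known optimal mean. The whole strategy is symmetric.

**The strategy satisfies (1)** Consider an arbitrary instance $\nu$, to which all gaps in this part refer. Screening and $\mathcal E^c$ are handled as in Section 4. On $\mathcal E$, the set $S_0$ contains an optimal arm, so the fallback to ADA-UCB satisfies both bounds. It remains to treat the phases and the search when $\mathcal E$ holds and $|S_0|=m$.

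Fix the sequence of draws in the search and the noise sequence of each visit. If $\nu_j\le\nu_i$, swapping these two means weakly lengthens every visit to $j$ and weakly shortens every visit to $i$. It therefore cannot reduce the number of plays of $j$ in $n$ rounds. By symmetry, $j$ is played no more often than $i$ in expectation. Chebyshev's sum inequality then bounds the regret of the search by

$$\frac n{m_P}\sum_{j\in S_P}\Delta_j\le\Big(nD_P+\frac{2n}mW_P\Big)\wedge\frac{2n}m\sum_{j\in S_P}\Delta_j. \tag{16}$$

Here $\bar c_p=m$, and so

$$\sum_{p<P}\lambda_p\lesssim(n/\Lambda)\log(eb)\lesssim n. \tag{17}$$

Lemma 5(i) gives $\mathbb ED_P\lesssim z_P$, $\mathbb EW_P\lesssim mz_P$ and $\sum_{p<P}Z_p\lesssim mb^{1/8}/z_P\lesssim nz_P$. By (4) and (16), the regret is $O(nz_P)=O(\sqrt{nm\Lambda})=O(\sqrt{kn})$.

For the sub-UCB bound, note that $u_p/(4\Lambda)\le c_p\le2n$ and $n/m\le4\Lambda/z_P^2$. By (6), both $n\Phi(0)$ and $nV_P(0)/m$ are $O(\Lambda\sum_{\Delta_j>0}1/\Delta_j)$. Lemma 5(ii)–(iv) with $y=0$ now bound (4) and the expectation of (16) by $O(L\sum_{\Delta_j>0}1/\Delta_j)$. The strategy therefore belongs to $\Pi_{B_0}$ for a universal $B_0$.

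**Regret on the target instance** Screening and $\mathcal E^c$ cost at most

$$kn_0+1\lesssim\sqrt{n/\Lambda}\le\frac m{ad}+\frac{nd}\Lambda.$$

For large $n$ we have $d\le w_0$. On $\mathcal E$, the set $S_0$ then consists of exactly the $m$ arms with gap at most $d$. By (17), the phases cost $O((nd/\Lambda)\log(eb))$.

Step 3 never removes an arm, because $c_p\ge m$. Also $d\le z_p$ in every phase. In the notation of Lemma 4, an arm can therefore be removed in phase $p$ only if $\xi_p>z_p$ or

$$\sqrt{N_p}\,\zeta_{j,p}<-\sqrt{\kappa\log(ec_p/m)}.$$

The first event occurs in some phase with probability at most $\sum_{p<P}(ec_p)^{-\kappa/2}\le(bm)^{-2}$. The variables $\sqrt{N_p}\zeta_{j,p}$ can be generated in advance as independent standard Gaussians. So the second event occurs in some phase independently for each arm, with probability at most $(eb)^{-\kappa/2}$. For any fixed set of $g$ arms in $S_0$, the probability of losing at least half of them is thus at most

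$$(bm)^{-2}+2^g(eb)^{-\kappa g/4}\lesssim1/(bg^2).$$

Apply this to $S_0$ and to the set of optimal arms. Except with probability $O(1/\Lambda)$, the search starts and $S_P$ contains at least $a/2$ optimal arms. The exceptional event costs $O(nd/\Lambda)$.

By the maximal inequality for exponential martingales, a visit to an optimal arm ends with probability at most $\exp(-2\cdot\frac d4\cdot\frac1d)=e^{-1/2}$. The expected number of visits is therefore $O(m/a)$. A visit to a suboptimal arm lasts more than $t\ge8/d^2$ rounds with probability at most $e^{-td^2/128}$, so its expected regret is $O(1/d)$. By Wald's identity, the search costs $O(m/(ad))$. ∎

## Appendix B. Proof of Lemma 9

Let $M_{j,t}$ be the sum of the first $t$ rewards of arm $j$, centred at $\mu_j$. Fix $s$, write $d=d_s$, and put $\ell_{j,t}=\exp(dM_{j,t}-td^2/2)$. Since arms are raised independently,

$$\operatorname{KL}(\mathbb P,\mathbb Q_s)=\sum_{j\in J}\mathbb E\Big[-\log\Big(1+\frac{\ell_{j,T_j}-1}s\Big)\Big].$$

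Fix $j$ and drop it from the notation. Take the filtration generated by its successive rewards, with the other arms' reward sequences and the strategy's randomness revealed at time zero. Then $T$ is a bounded stopping time, and $M_t$ and $\ell_t$ are martingales under $\mathbb P$.

Let $\sigma$ be the first $t$ with $\ell_t\ge e$. Put $\tilde\ell=\ell_{T\wedge\sigma}$ and $v=(\tilde\ell-1)/s\ge-1/4$. Then

$$-\log\Big(1+\frac{\ell_T-1}s\Big)\le-v+v^2+1\{\sigma\le T\}\frac{1+\tilde\ell}s. \tag{18}$$

On $\{\sigma>T\}$ this is the inequality $-\log(1+v)\le-v+v^2$. On $\{\sigma\le T\}$ the left side is at most $2/s$ and the right side equals $2/s+v^2$.

Optional stopping gives $\mathbb Ev=0$ and

$$\mathbb Ev^2=\frac{e^{d^2}-1}{s^2}\,\mathbb E\sum_{0\le t<T\wedge\sigma}\ell_t^2\lesssim\frac{d^2}{s^2}\mathbb ET.$$

Write $\zeta_t=M_t-M_{t-1}$, so that $\ell_\sigma\le e^{1+d\zeta_\sigma}$. Since $e^{d\zeta}1\{d\zeta>1\}\le d^4\zeta^4e^{|\zeta|}$, Wald's identity gives

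$$\mathbb E[1\{\sigma\le T\}\tilde\ell]\le e^2\,\mathbb P(\sigma\le T)+e\,\mathbb E\sum_{t\le T}e^{d\zeta_t}1\{d\zeta_t>1\}\lesssim\mathbb P(\sigma\le T)+d^4\,\mathbb ET.$$

The event $\sigma\le T$ implies that $M^*=\max_{0\le t\le T}M_t$ is at least $1/d$. Using $d_s^2=\gamma s$, the expectation of (18) is at most a constant times

$$\gamma\Big(\Big(\frac1s+d_s^2\Big)\mathbb ET+\frac{\mathbb P(M^*\ge1/d_s)}{d_s^2}\Big).$$

Now sum over $s\in\mathcal S$. The sums of $1/s$ and of $d_s^2$ are geometric and bounded. For the last term, Doob's inequality gives

$$\sum_s\frac{\mathbb P(M^*\ge1/d_s)}{d_s^2}\le\frac43\,\mathbb E(M^*)^2\le\frac{16}3\,\mathbb EM_T^2=\frac{16}3\,\mathbb ET.$$

Summing over $j\in J$ completes the proof. ∎
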